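# Reduction from Ordinal Ranking to Binary Classification without Convexity or Rank-monotonicity

Claude

*Autonomous unpublished manuscript*

**Keywords:** cost-sensitive, ordinal ranking, binary classification, reduction, regret

## Abstract

Lin and Li (2012) bound the cost and the regret of an ordinal ranker by those of a weighted binary classifier, provided that the costs are convex or the classifier is rank-monotonic. We remove both conditions. Our framework keeps their binary examples, labels and total weight, and only moves the weight among the thresholds over several rounds. For $K$ ranks, arbitrary V-shaped costs and arbitrary classifiers, $O(\epsilon^{-2}\log\log K)$ rounds give a ranker whose cost is at most $1+\epsilon$ times the average binary loss. Regret against any competing ranker transfers with factor $1$, up to an $\epsilon$ fraction of the total weight. Consequently, improper ordinal ranking and improper binary classification admit the same approximation factors. Among reductions of this kind, the number of rounds is optimal in $K$ for fixed accuracy, and in $\epsilon$ for fixed $K$. We also settle the case in which no additive term is allowed. The total weight must then grow by a factor of $1+\frac12\log_2(K-1)$, about half the factor of the filter tree. This value is exact when $K-1$ is a power of two, and is always within $0.044$ of the optimum.

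## 1 Introduction

In *ordinal ranking*, a learner predicts a label from an ordered scale. A physician, for example, may grade a symptom as `absent`, `mild`, `moderate` or `severe`. A wrong grade usually costs more when it lies further from the correct one, so the costs are V-shaped. They need not be convex. A cost that levels off for large mistakes is not convex, and the ordinary classification cost is the simplest example.

A standard approach asks a binary classifier whether the rank exceeds $k$, for every threshold $k$. Lin and Li (2012) weighted these questions so that binary loss bounds ranking cost and binary regret bounds ranking regret. For non-convex costs, however, their theorems require the answers to be monotone in $k$. This excludes off-the-shelf learners such as decision trees. It can also exclude the optimal binary classifier, in which case the regret bound stays away from zero however much data is available.

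General cost-sensitive reductions, such as the filter tree (Beygelzimer et al., 2009), accept any classifier. In exchange, the filter tree gives up the threshold questions, multiplies the total weight by up to $\lceil\log_2K\rceil$, and measures regret only against the Bayes-optimal predictor.

In this paper, we show that the threshold questions suffice. When a classifier contradicts itself, we move weight toward the thresholds that expose the contradiction and train again. The move never makes the binary problem harder for any ranker. After $O(\epsilon^{-2}\log\log K)$ rounds, both bounds of Lin and Li hold up to $\epsilon$, for all V-shaped costs and all classifiers. Their cost and regret theorems are special cases of ours. We then show that both the repeated rounds and the $\epsilon$ are needed.

Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 develops the framework and its guarantees. Section 5 studies optimality, and Section 6 concludes. The two longer proofs are in the appendices.

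## 2 Ordinal Ranking Setup

An example $(\mathbf x,y,\mathbf c)$ consists of an input $\mathbf x\in\mathcal X$, a rank $y\in\{1,\dots,K\}$ with $K\ge3$, and a cost vector $\mathbf c\in\mathbb R^K$. Every cost vector in this paper is *V-shaped*:

$$\mathbf c[1]\ge\dots\ge\mathbf c[y]=0\le\dots\le\mathbf c[K].$$

It is *convex* if $\mathbf c[k+1]-\mathbf c[k]$ is nondecreasing in $k$. Examples come from a distribution $\mathcal P$, and a ranker $r\colon\mathcal X\to\{1,\dots,K\}$ has cost $E(r)=\mathbb E\,\mathbf c[r(\mathbf x)]$. For a randomized ranker, the expectation includes its randomness. We write $[\![\cdot]\!]$ for an indicator and $a_+$ for $\max(a,0)$.

For each *threshold* $k\in\{1,\dots,K-1\}$, let

$$Y^{(k)}=2[\![k<y]\!]-1,\qquad w_k=\bigl|\mathbf c[k]-\mathbf c[k+1]\bigr|.$$

The total weight of the example is $B=\sum_kw_k=\mathbf c[1]+\mathbf c[K]$. We assume that $\mathbb EB<\infty$ and that all maps are measurable. By telescoping, a cost vector is a sum of *steps*:

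$$\mathbf c[\ell]=\sum_{t<y}w_t[\![\ell\le t]\!]+\sum_{t\ge y}w_t[\![\ell>t]\!].\tag{1}$$

A binary classifier $g(\mathbf x,k)\in\{-1,+1\}$ is *rank-monotonic at* $\mathbf x$ if it is nonincreasing in $k$ there. Every ranker $r$ defines a rank-monotonic classifier $g_r(\mathbf x,k)=2[\![k<r(\mathbf x)]\!]-1$.

For $\mathbf z\in\{-1,+1\}^{K-1}$, let $\operatorname{count}(\mathbf z)=1+\sum_k[\![z_k=+1]\!]$. Theorem 1 of Lin and Li (2012) states that

$$\mathbf c[\operatorname{count}(\mathbf z)]\le\sum_kw_k[\![z_k\ne Y^{(k)}]\!]\quad\text{if $\mathbf z$ is nonincreasing or $\mathbf c$ is convex.}\tag{2}$$

Let $r_g(\mathbf x)=\operatorname{count}(g(\mathbf x,\cdot))$ and $E_b(g)=\mathbb E\sum_kw_k[\![g(\mathbf x,k)\ne Y^{(k)}]\!]$. When $g$ is rank-monotonic or all costs are convex, their Theorems 2 and 3 give

$$E(r_g)\le E_b(g),\qquad E(r_g)-\inf_rE(r)\le E_b(g)-\inf_{g'}E_b(g').\tag{3}$$

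Both inequalities can fail otherwise. Take $K=3$, a single input, $y$ uniform on $\{1,3\}$, and $\mathbf c[\ell]=[\![\ell\ne y]\!]$. The answers $(-1,+1)$ have zero binary loss. They decode to rank $2$, which has cost $1$ and regret $\frac12$. Insisting on rank-monotonicity does not help, because every rank-monotonic classifier here has binary regret at least $\frac12$.

## 3 Related Literature

**Threshold reductions.** Frank and Hall (2001) trained one classifier per threshold. Li and Lin (2007) introduced the weights $w_k$, and Lin and Li (2009, 2012) added the regret bound and an equivalence theorem for proper learning. Langford et al. (2006) gave a related reduction for the convex quantile loss. Later work enforces rank-monotonicity through the network architecture (Cao et al., 2020; Shi et al., 2021), or analyzes surrogate losses over ordered decision functions (Pedregosa et al., 2017). We place no restriction on the classifier.

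**General cost-sensitive reductions.** The output codes of Langford and Beygelzimer (2005) give a regret bound with a square root. The filter tree gives a linear bound: its regret is at most the sum of the weighted binary regrets at its nodes (Beygelzimer et al., 2009, Theorem 2 and its proof). To our knowledge, this is the strongest published linear bound that covers all V-shaped costs and all classifiers. The constant ratios of the error-correcting tournaments in the same paper are proved for the classification cost.

Multiplying the weights multiplies the binary regret, so linear bounds must be compared together with the weight they use. Table 1 does so.

*Table 1: reductions with regret factor 1 for V-shaped costs*

| reduction | condition | total weight | additive term | competitor |
|---|---|---|---|---|
| Lin and Li (2012) | convex or rank-monotonic | $B$ | none | any ranker (by their proof) |
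| filter tree | none | $\le\lceil\log_2K\rceil B$ | none | Bayes ranker |
| Algorithm 1 | none | $B$ | $\epsilon\,\mathbb EB$ | any ranker |
| Algorithm 2 | none | $\le(1+\frac12\log_2(K-1)+\epsilon)B$ | none | Bayes ranker |

**Omniprediction.** Gopalan et al. (2023) and Okoroafor et al. (2025) handle non-convex losses on binary outcomes, using learners for level sets or thresholds of a hypothesis class. Those learners are applied to residuals and must be accurate in an additive sense. Our reduction keeps the labels, and it also preserves multiplicative approximation factors.

**Borrowed techniques.** The decomposition (1) and the reverse map $r\mapsto g_r$ come from Lin and Li. Our weights follow the Hedge rule (Freund and Schapire, 1997). Reweighting the subproblems of each example is familiar from multiclass boosting (Schapire, 1997). Counting thresholded votes is a form of monotone rearrangement (Chernozhukov et al., 2010), and our use of common ancestors is a two-hop labeling (Cohen et al., 2003). Appendix A is in the spirit of round elimination (Miltersen et al., 1998). Algorithm 2 combines multiple elimination (Beygelzimer et al., 2009) with a merging rule that resembles edge splitting (Mader, 1982).

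## 4 Reweighted Reduction Framework

Suppose that $y>t$ but the predicted rank is at most $t$. The ranker then pays $w_t$, although the classifier may have answered question $t$ correctly. Some answer at a threshold $k\le t$ must still be wrong, and the weight $w_t$ should be placed there. We first specify where to look for that answer.

**Definition 1.** A *decoder of width $n$* is a map $d\colon\{-1,+1\}^{K-1}\to\{1,\dots,K\}$ together with *witness sets* $L_t\subseteq\{1,\dots,t\}$ and $R_t\subseteq\{t,\dots,K-1\}$ for each threshold $t$. Each of these sets contains $t$ and has at most $n$ elements, and for all $\mathbf z$:

- if $d(\mathbf z)\le t$, then $z_k=-1$ for some $k\in L_t$;
- if $d(\mathbf z)>t$, then $z_k=+1$ for some $k\in R_t$.

Besides counting, we use the *bisection decoder*. Take a balanced binary tree with leaves $1,\dots,K$ in order, and give the name $k$ to the lowest common ancestor of leaves $k$ and $k+1$. Starting at the root, move right at node $k$ if $z_k=+1$ and left otherwise. Output the leaf reached.

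**Lemma 1.** *Counting is a decoder of width $K-1$. Bisection is a decoder of width $\lceil\log_2K\rceil$.*

*Proof.* For counting, take $L_t=\{1,\dots,t\}$ and $R_t=\{t,\dots,K-1\}$. If all answers in $L_t$ are $+1$, the output exceeds $t$. If all answers in $R_t$ are $-1$, the output is at most $t$.

For bisection, consider the ancestors of node $t$, including $t$ itself. Put those with $k\le t$ in $L_t$ and those with $k\ge t$ in $R_t$. Suppose that $d(\mathbf z)\le t$, and let $k$ be the lowest common ancestor of leaves $d(\mathbf z)$ and $t+1$. Then $k\le t$, and $z_k=-1$ because the walk turned left there. The subtree of $k$ contains leaves $t$ and $t+1$, so $k\in L_t$. The case $d(\mathbf z)>t$ is symmetric, using leaves $t$ and $d(\mathbf z)$. □

Fix a decoder of width $n\ge2$ and a number of rounds $T$, and set

$$\eta=\sqrt{\frac{8\ln n}{T}},\qquad\rho=1+\sqrt{\frac{T\ln n}{2}}.$$

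Let $g_1,\dots,g_T$ be arbitrary binary classifiers, and fix an example $(\mathbf x,y,\mathbf c)$. Write $e_s(k)=[\![g_s(\mathbf x,k)\ne Y^{(k)}]\!]$. Let $J_t=L_t$ if $t<y$, and $J_t=R_t$ otherwise. Every $k\in J_t$ has $Y^{(k)}=Y^{(t)}$.

In round $s$, step $t$ spreads its weight according to a probability vector $p_{s,t}$ on $J_t$. Let $\tau$ be the first round in which $e_\tau(k)>e_\tau(t)$ for some $k\in J_t$, with $\tau=\infty$ if there is none. Define

$$p_{s,t}(k)=[\![k=t]\!]\ \text{ for }s\le\tau,\qquad p_{s,t}(k)\propto\exp\Bigl(\eta\sum_{\tau<j<s}e_j(k)\Bigr)\ \text{ for }s>\tau.\tag{4}$$

There is one exception. If the decoder is counting and $\mathbf c$ is convex, we keep $p_{s,t}(k)=[\![k=t]\!]$ in every round. The weights and the loss of round $s$ are

$$W_s^{(k)}=\sum_tw_t\,p_{s,t}(k),\qquad\operatorname{loss}_s(g)=\sum_kW_s^{(k)}[\![g(\mathbf x,k)\ne Y^{(k)}]\!].\tag{5}$$

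These weights depend only on the example and on $g_1,\dots,g_{s-1}$. They sum to $B$, and $W_1^{(k)}=w_k$. Our final bounds average over the rounds, so the total weight remains $B$.

The classifiers are combined by voting. For $m=1,\dots,T$, let $z^m_k=+1$ if at least $m$ of the answers $g_s(\mathbf x,k)$ are $+1$, and let $z^m_k=-1$ otherwise. Define

$$r_m(\mathbf x)=d(\mathbf z^m).\tag{6}$$

Call the example *regular* if all the $g_s$ are rank-monotonic at $\mathbf x$, or if the exception above applies. Otherwise call it *irregular*.

**Theorem 1** (Per-example cost bound)**.** *For all classifiers $g_1,\dots,g_T$, every example, and every integer $h$ with $0\le h<T/2$,*

$$\sum_{m=h+1}^{T-h}\mathbf c[r_m(\mathbf x)]\le\sum_{s=1}^T\operatorname{loss}_s(g_s)+(\rho-h)_+\,B\,[\![\text{the example is irregular}]\!].\tag{7}$$

*Proof.* Let $Q(k)=\sum_se_s(k)$ be the number of mistakes at threshold $k$. By the definition of $\mathbf z^m$,

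$$z_k^m\ne Y^{(k)}\iff\begin{cases}m>T-Q(k)&\text{if }k<y,\\ m\le Q(k)&\text{if }k\ge y.\end{cases}\tag{8}$$

Suppose first that the exception applies. Summing (2) over all $m$ and using (8) gives $\sum_{m=1}^T\mathbf c[r_m(\mathbf x)]\le\sum_kw_kQ(k)=\sum_s\operatorname{loss}_s(g_s)$. This implies (7), because costs are nonnegative.

Now suppose that it does not apply. For each step $t$, put

$$Q_t^*=\max_{k\in J_t}Q(k),\qquad A_t=\sum_s\sum_kp_{s,t}(k)e_s(k).$$

If $r_m(\mathbf x)$ pays for step $t$ in (1), then Definition 1 gives some $k\in J_t$ with $z^m_k\ne Y^{(k)}$. By (8), this requires $m>T-Q_t^*$ when $t<y$, and $m\le Q_t^*$ when $t\ge y$. In either case, at most $(Q^*_t-h)_+$ values of $m$ in $\{h+1,\dots,T-h\}$ qualify. Hence

$$\sum_{m=h+1}^{T-h}\mathbf c[r_m(\mathbf x)]\le\sum_tw_t\,(Q_t^*-h)_+.\tag{9}$$

We compare $Q_t^*$ with $A_t$ through the standard Hedge bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For at most $n$ experts and at most $T$ rounds of gains in $[0,1]$, exponential weights with rate $\eta$ and a uniform start trail the best expert by at most $(\ln n)/\eta+\eta T/8$. For our $\eta$, this equals $\rho-1$.

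Fix $k\in J_t$. Each round before $\tau$ contributes at most $0$ to $Q(k)-A_t$. Round $\tau$ contributes at most $1$. By the Hedge bound, the later rounds contribute at most $\rho-1$ in total. Thus $Q_t^*\le A_t+\rho$, and so $(Q_t^*-h)_+\le A_t+(\rho-h)_+$.

If $g_s$ is rank-monotonic at $\mathbf x$, a mistake at some $k\in J_t$ forces a mistake at $t$. For a regular example, therefore, $\tau=\infty$ and $Q^*_t\le A_t$. Substituting these bounds into (9) and using $\sum_tw_tA_t=\sum_s\operatorname{loss}_s(g_s)$ proves (7). □

The last term of (7) disappears once $h\ge\rho$, that is, once the most extreme vote levels are discarded. This leads to the following method.

**Algorithm 1** (Reweighted reduction)**.**

1. *Preprocessing:* From each training example, form the binary examples $((\mathbf x,k),Y^{(k)})$ for $k=1,\dots,K-1$.
2. *Training:* For $s=1,\dots,T$, weight these examples by (5) and run any binary learner to obtain $g_s$.
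3. *Prediction:* Draw $m$ uniformly from $\{h+1,\dots,T-h\}$ and predict with $r_m$. Call the resulting ranker $\hat r_h$.

With bisection, a prediction takes at most $T\lceil\log_2K\rceil$ classifier calls.

### 4.1 Cost Bound of the Framework

Let $E_s(g)=\mathbb E\operatorname{loss}_s(g)$ be the weighted binary error in round $s$, and let $B_{\rm irr}=\mathbb E\bigl(B\,[\![\text{irregular}]\!]\bigr)$. The classifiers are held fixed in these expectations. The distribution $\mathcal P$ is arbitrary and may be the empirical one.

**Theorem 2** (Cost bound)**.** *For every $\mathcal P$ and all classifiers $g_1,\dots,g_T$,*

$$E(\hat r_0)\le\frac1T\sum_{s=1}^TE_s(g_s)+\frac\rho TB_{\rm irr}.\tag{10}$$

*If $0<\epsilon\le1$ and $T\ge32\epsilon^{-2}\ln n$, then $\rho/T\le\epsilon/4$, and the choice $h=\lceil\rho\rceil$ gives*

$$E(\hat r_h)\le(1+\epsilon)\cdot\frac1T\sum_{s=1}^TE_s(g_s).\tag{11}$$

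*Proof.* For (10), take expectations in (7) with $h=0$ and divide by $T$.

The condition on $T$ gives $\sqrt{T\ln n/2}\le\epsilon T/8$ and $2\le4\ln2\le\epsilon T/8$. Hence $\lceil\rho\rceil\le\epsilon T/4$. With $h=\lceil\rho\rceil$, the last term of (7) vanishes. Take expectations, divide by $T-2h$, and use $T/(T-2h)\le1/(1-\epsilon/2)\le1+\epsilon$. □

With bisection, $\lceil32\epsilon^{-2}\ln\lceil\log_2K\rceil\rceil$ rounds therefore suffice. The level $m$ does not depend on $\mathbf x$, so the best of the deterministic rankers $r_1,\dots,r_T$ satisfies both bounds.

### 4.2 Regret Bound of the Framework

The cost bound would say little if the new weights made the binary problems harder than the ranking problem. They do not.

**Lemma 2.** *For every ranker $r$, every round $s$ and every example, $\operatorname{loss}_s(g_r)\le\mathbf c[r(\mathbf x)]$. In particular, $E_s(g_r)\le E(r)$.*

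*Proof.* If $t<y$ and $g_r$ errs at some $k\in L_t$, then $r(\mathbf x)\le k\le t$. If $t\ge y$ and $g_r$ errs at some $k\in R_t$, then $r(\mathbf x)>k\ge t$. So step $t$ contributes to $\operatorname{loss}_s(g_r)$ only when $r(\mathbf x)$ pays $w_t$ in (1), and it contributes at most $w_t$. □

Define the average binary regret against a ranker $r$ by

$$\operatorname{Reg}(r)=\frac1T\sum_{s=1}^T\bigl(E_s(g_s)-E_s(g_r)\bigr).$$

**Theorem 3** (Regret bound)**.** *For every $\mathcal P$, all classifiers $g_1,\dots,g_T$ and every ranker $r$,*

$$E(\hat r_0)-E(r)\le\operatorname{Reg}(r)+\frac\rho TB_{\rm irr}.\tag{12}$$

*In particular,*

$$E(\hat r_0)-\inf_rE(r)\le\frac1T\sum_{s=1}^T\Bigl(E_s(g_s)-\inf_gE_s(g)\Bigr)+\frac\rho TB_{\rm irr}.\tag{13}$$

*With $T$ and $h$ as in (11), also $E(\hat r_h)-E(r)\le(1+\epsilon)\operatorname{Reg}(r)+\epsilon E(r)$.*

*Proof.* By Lemma 2, $\frac1T\sum_sE_s(g_s)\le\operatorname{Reg}(r)+E(r)$. Substitute this into (10) and (11). For (13), use $E_s(g_r)\ge\inf_gE_s(g)$ in (12) and take the supremum over $r$. □

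Take $T=1$ and the counting decoder. Under either condition of Lin and Li, $B_{\rm irr}=0$, so (10) and (13) become exactly (3). Without their conditions, the additive term is at most $\epsilon\,\mathbb EB/4$ once $T\ge32\epsilon^{-2}\ln n$.

### 4.3 Equivalence for Improper and Approximate Learning

The equivalence theorem of Lin and Li requires the binary learner to output a classifier of the form $g_r$. We can now allow any output, as well as any approximation factor.

**Definition 2.** Let $\alpha\ge1$. A class $\mathcal R$ of rankers is *$\alpha$-learnable from $N(\epsilon)$ examples* if some algorithm has the following property. For every $\epsilon\in(0,1]$ and every $\mathcal P$ with $B\le1$, it uses $N(\epsilon)$ independent examples and outputs a ranker of expected cost at most $\alpha\inf_{r\in\mathcal R}E(r)+\epsilon$. The output need not lie in $\mathcal R$. The definition for a class of binary classifiers is the same, over all distributions of weighted examples $((\mathbf x,k),Y,W)$ with $W\in[0,1]$.

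**Theorem 4** (Equivalence)**.** *Let $\mathcal G=\{g_r:r\in\mathcal R\}$.*

1. *If $\mathcal G$ is $\alpha$-learnable from $N(\epsilon)$ examples, then $\mathcal R$ is $\alpha$-learnable from $T\cdot N(\epsilon/2)$ examples, using $T=\lceil32\epsilon^{-2}\ln\lceil\log_2K\rceil\rceil$ runs of the binary learner.*
2. *If $\mathcal R$ is $\alpha$-learnable from $N(\epsilon)$ examples, then so is $\mathcal G$.*

*Both conversions preserve polynomial training and prediction time.*

*Proof.* For the first part, use bisection, $h=0$, and fresh examples in every round. Given an example in round $s$, draw $t$ with probability $w_t/B$, draw $k$ from $p_{s,t}$, and emit $((\mathbf x,k),Y^{(k)},B)$. If $B=0$, emit any example of weight zero. Each conversion takes at most $T\lceil\log_2K\rceil$ classifier calls.

Conditionally on the earlier rounds, the emitted examples are independent and identically distributed, and their weighted error function is $E_s$. By Lemma 2, the expectation of $E_s(g_s)$ is at most $\alpha\inf_{r\in\mathcal R}E(r)+\epsilon/2$. Inequality (10) adds at most $\epsilon/4$.

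The second part is the reverse reduction of Lin and Li. Convert $((\mathbf x,k),+1,W)$ to the cost $W[\![\ell\le k]\!]$ with $y=K$. Convert $((\mathbf x,k),-1,W)$ to the cost $W[\![\ell>k]\!]$ with $y=1$. The cost of every ranker $r$ then equals the weighted error of $g_r$, so it suffices to learn $r$ and return $g_r$. □

## 5 Optimality of the Framework

Compared with (3), our bounds use several rounds and lose an $\epsilon$. This section shows that neither can be avoided. Both lower bounds concern black-box reductions, whose predictions depend on the data only through the binary classifiers.

### 5.1 The Number of Rounds

Consider a reduction that, in each of $T$ rounds, turns an ordinal example into weighted and labeled binary examples on the inputs $(\mathbf x,k)$. The labels and the nonnegative weights may be any functions of the example and the earlier classifiers. The prediction $\hat r(\mathbf x)$ may be any randomized function of $\mathbf x$ and $g_1,\dots,g_T$. Call the reduction *faithful* if it satisfies the conclusion of Lemma 2. Both Algorithm 1 and the reduction of Lin and Li are faithful.

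**Theorem 5** (Lower bound on rounds)**.** *Let $\lambda,\beta\ge0$. Suppose that a faithful reduction guarantees*

$$\mathbb E_{\hat r}\,\mathbf c[\hat r(\mathbf x)]\le\frac\lambda T\sum_{s=1}^T\operatorname{loss}_s(g_s)+\beta B$$

*for all examples and all classifiers. Then:*

1. *$1-2\beta\le\lambda\bigl(1-\frac ST(1-\frac4q)\bigr)$ for all integers $q\ge2$ and $1\le S\le T$ with $2q^S\le\log_2(K-1)$;*
2. *$1-2\beta\le\lambda\bigl(1-\frac1{11\sqrt T}\bigr)$.*

*Proof.* See Appendix A. □

Fix any $\lambda$ and any $\beta<\frac12$, and choose an integer $q\ge2$ larger than $4\lambda/(1-2\beta)$. The first inequality is false for $S=T$, so $2q^T>\log_2(K-1)$. Thus *every* constant factor requires $\Omega(\log\log K)$ rounds, which matches Theorem 2.

With $\lambda=1+\epsilon$ and $\beta=\epsilon$, the second inequality gives $T\ge(33\epsilon)^{-2}$. This matches Theorem 2 for fixed $K$.

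### 5.2 Regret Bounds without an Additive Term

We now allow arbitrary binary problems. A *question* is a real function $f(y,\mathbf c)$. It produces a binary example with label $\operatorname{sign}f$ and weight $|f|$. Conditionally on $\mathbf x$, an answer $z\in\{-1,+1\}$ has weighted loss $\mathbb E(-zf)_+$, and hence regret $(-z\,\mathbb Ef)_+$.

At each input, a *finite reduction* follows a finite decision tree of questions and then outputs a possibly random rank $\hat r$. Let $\mu[\ell]=\mathbb E\,\mathbf c[\ell]$, again conditionally on $\mathbf x$. The reduction is *exact* if

$$\mathbb E_{\hat r}\,\mu[\hat r]-\min_\ell\mu[\ell]\le\sum_j(-z_j\,\mathbb Ef_j)_+\tag{14}$$

for every conditional distribution and every path of questions $f_j$ and answers $z_j$. Averaging (14) over $\mathbf x$ gives a regret bound of the form (3). The *load* is the least $\Lambda$ such that $\sum_j|f_j(y,\mathbf c)|\le\Lambda B$ for every path and every example.

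The balanced filter tree with ordered leaves is exact. Each of its levels has weight at most $B$. If $K$ is a power of two, $\mathbf c[\ell]=[\![\ell>1]\!]$, and rank $1$ wins all its matches, then each level has weight exactly $B$. Its load is therefore $\log_2K$ for such $K$. The next method saves a factor of two by letting a rank's two neighbors share the work of eliminating it.

**Algorithm 2** (Elimination between neighbors)**.** Fix an integer $M\ge1$.

1. *Initialization:* All $K$ ranks survive. Each *gap* between consecutive survivors $a<b$ has counters $(u,v)=(0,0)$, which record wins of $a$ and of $b$, respectively. The *losses* of a survivor are the $u$ of the gap on its left plus the $v$ of the gap on its right. A missing gap contributes zero.
2. *Rounds:* Repeat the following $T=\lceil\frac{M+1}2\log_2(K-1)\rceil+M$ times.
   - For every gap $a<b$, ask $f=(\mathbf c[a]-\mathbf c[b])/M$. Add one to $v$ if the answer is $+1$, and to $u$ otherwise.
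   - While some survivor has at least $M$ losses, remove one such survivor. If it is first or last, delete its gap. Otherwise replace its left gap $(u_1,v_1)$ and right gap $(u_2,v_2)$ by a single gap $(\min(u_1,u_2),\min(v_1,v_2))$.
3. *Prediction:* Let $a_1<\dots<a_L$ be the survivors, and let $(u_i,v_i)$ be the counters between $a_i$ and $a_{i+1}$. Output a random survivor with $\Pr(\hat r\le a_i)=u_i/M$ for $i<L$.

As with the filter tree, the classifiers are trained round by round. The survivors at $\mathbf x$ are determined by the earlier classifiers.

**Theorem 6** (Optimal load of exact reductions)**.** *Algorithm 2 is well defined and exact, and its load is at most $T/M$. The infimum $\Lambda^*(K)$ of the loads of all exact finite reductions satisfies*

$$1+\tfrac12\log_2(K-1)-0.044\le\Lambda^*(K)\le1+\tfrac12\log_2(K-1).$$

*The upper bound is an equality when $K-1$ is a power of two.*

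*Proof.* See Appendix B. □

Hence no finite reduction, whatever its binary problems, can drop the additive term in (13) while keeping a factor independent of $K$.

## 6 Conclusion

Moving weight among the thresholds extends the cost bound, the regret bound and the equivalence theorem of Lin and Li to all V-shaped costs and all binary classifiers. The extension loses an arbitrarily small $\epsilon$ and uses $O(\epsilon^{-2}\log\log K)$ rounds. If no additive term is allowed in the regret bound, the optimal increase in weight is the factor $1+\frac12\log_2(K-1)$, to within $0.044$.

Our bounds on the number of rounds match in each parameter separately, and the lower bound covers faithful reductions only. For small $\epsilon$, the joint dependence remains open between $\epsilon^{-2}+\epsilon^{-1}\log\log K$, which follows from Theorem 5 with $q=8$, and $\epsilon^{-2}\log\log K$.

## A Proof of Theorem 5

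Fix an input $\mathbf x$. The *rising example* ${\uparrow}t$ has $y=t$ and $\mathbf c[\ell]=[\![\ell>t]\!]$. The *falling example* ${\downarrow}t$ has $y=t+1$ and $\mathbf c[\ell]=[\![\ell\le t]\!]$. Both have $B=1$.

**Consequences of faithfulness.** The constant rankers $1$ and $t$ have zero cost on ${\uparrow}t$. Every binary example of positive weight generated from ${\uparrow}t$ must agree with both, so it has $k\ge t$ and label $-1$. The constant ranker $K$ misclassifies all such examples and has cost $1$, so their total weight in each round is at most $1$. Symmetrically, ${\downarrow}t$ generates only examples with $k\le t$ and label $+1$, of total weight at most $1$.

Call a pair $({\uparrow}t,{\downarrow}t')$ with $t\le t'$ a *site*. Its two costs sum to at least $1$ at every rank, and the distribution of $\hat r(\mathbf x)$ is the same for both examples. Adding their guarantees gives

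$$1-2\beta\le\lambda\cdot(\text{combined loss of the site, averaged over the rounds}).\tag{15}$$

**Part 1.** Call a list of sites *ordered* if $t_1\le t_1'<t_2\le t_2'<\cdots$.

*Claim.* Given the weights of one round and an ordered list of $(2m)^q$ sites, there are a classifier and an ordered list of $m$ sites with the following property. Each example in the new list comes from the old list and has loss at most $2/q$ in this round.

To prove the claim, partition the thresholds into consecutive intervals, one containing each site. Use these intervals, in order, as the leaves of a complete $2m$-ary tree of depth $q$. Identify each node with the union of its leaves.

A site lies in a chain of nodes $I_0\supset\dots\supset I_q$, and its two examples have total weight at most $2$. So for some $j\in\{1,\dots,q\}$, they place weight at most $2/q$ on $I_{j-1}\setminus I_j$. Color the site with such a $j$.

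For some $j$, there is a node $I$ of depth $j-1$ each of whose children contains a site of color $j$. Otherwise we could descend from the root, choosing at step $j$ a child with no site of color $j$. We would reach a site with no color.

Choose a site of color $j$ in each child of $I$. Keep its rising example if the child is odd-numbered, and its falling example if the child is even-numbered. Consecutive kept examples form $m$ ordered sites. Let the classifier answer

- $+1$ to the left of $I$ and on the even children;
- $-1$ on the odd children and to the right of $I$.

A kept rising example has label $-1$ and has no weight to the left of its own child. It is classified correctly on that child and to the right of $I$. Its mistakes therefore lie in $I$ outside its own child, where its weight is at most $2/q$. Falling examples are symmetric. This proves the claim.

Set $m_S=1$ and $m_{s-1}=(2m_s)^q$. Then $\log_2m_0=q+\dots+q^S\le2q^S$, so $m_0\le K-1$. Start from the sites $({\uparrow}t,{\downarrow}t)$ for $t\le m_0$, and apply the claim in rounds $1,\dots,S$. The remaining site has combined loss at most $4/q$ in each of these rounds. In later rounds, answer $+1$ everywhere, which gives combined loss at most $1$. Part 1 now follows from (15).

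**Part 2.** In each round, add weight at threshold $t$, with the label found above, until each of ${\uparrow}t$ and ${\downarrow}t$ has total weight exactly $1$. Losses can only increase, so (15) still holds.

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. In round $s$, answer $\sigma_s$ at threshold $1$ and $-\sigma_s$ elsewhere. The examples ${\downarrow}1$ and ${\uparrow}2$ each lose $(1-\sigma_s)/2$. The examples ${\uparrow}1$ and ${\downarrow}2$ lose $(1-\theta_s\sigma_s)/2$ and $(1-\theta_s'\sigma_s)/2$, where $\theta_s,\theta_s'\in[-1,1]$ depend only on the earlier signs.

The sites $({\uparrow}1,{\downarrow}1)$, $({\uparrow}2,{\downarrow}2)$ and $({\uparrow}1,{\downarrow}2)$ thus have average combined losses $1-Z_1$, $1-Z_2$ and $1-Z_3$, where

$$Z_1=\sum_s\frac{(1+\theta_s)\sigma_s}{2T},\qquad Z_2=\sum_s\frac{(1+\theta'_s)\sigma_s}{2T},\qquad Z_3=\sum_s\frac{(\theta_s+\theta'_s)\sigma_s}{2T}.$$

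Each $Z_i$ has mean zero, and $Z_1+Z_2-Z_3=U/T$ with $U=\sum_s\sigma_s$. Since $\mathbb EU^2=T$ and $\mathbb EU^4\le3T^2$, Hölder's inequality gives $\mathbb E|U|\ge\sqrt{T/3}$. Hence some $i$ satisfies

$$\mathbb E(Z_i)_+=\tfrac12\mathbb E|Z_i|\ge\frac1{6\sqrt{3T}}\ge\frac1{11\sqrt T}.$$

Choose signs for which $Z_i\ge1/(11\sqrt T)$, and apply (15). □

## B Proof of Theorem 6

### B.1 Upper Bound

The gaps of a round cover disjoint sets of thresholds. Each round therefore has weight at most $B/M$, and the load is at most $T/M$. This tends to $1+\frac12\log_2(K-1)$ as $M\to\infty$. It remains to show that the prediction is well defined and that (14) holds.

**The prediction is well defined.** At the start of a round, every survivor has at most $M-1$ losses, so every counter is at most $M-1$. A removal never increases the losses of another survivor. Throughout the removals, therefore, counters are at most $M$ and losses are at most $M+1$. A sole survivor has no losses and is never removed.

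Let $\gamma=2^{2/(M+1)}$ and $\Phi=\sum_{\text{gaps}}\gamma^{-u-v}$. Initially $\Phi=K-1$. The questions of a round divide $\Phi$ by $\gamma$, and deleting a gap decreases it. We check that merging two gaps does not increase it.

This is clear if the merged pair $(u,v)$ equals $(u_1,v_1)$ or $(u_2,v_2)$. Otherwise, put $\Delta=|u_1-u_2|+|v_1-v_2|$ and recall that $M\le u_1+v_2\le M+1$. There are two cases.

- If $u_1>u_2$ and $v_2>v_1$, then $\Delta\le u_1+v_2\le M+1$.
- If $u_2>u_1$ and $v_1>v_2$, then $\Delta=(u_2+v_1)-(u_1+v_2)\le M$.

In both cases, the inequality of arithmetic and geometric means gives

$$\gamma^{-u_1-v_1}+\gamma^{-u_2-v_2}=\gamma^{-u-v}\bigl(\gamma^{-|u_1-u_2|}+\gamma^{-|v_1-v_2|}\bigr)\ge2\gamma^{-\Delta/2}\gamma^{-u-v}\ge\gamma^{-u-v}.$$

At the end, $\Phi\le(K-1)\gamma^{-T}\le\gamma^{-M}$, so every gap has $u_i+v_i\ge M$. Also, no survivor has $M$ losses. Hence $u_i<M$ for every gap, and $u_i<M-v_{i+1}\le u_{i+1}$ for consecutive gaps. The numbers $F_i=u_i/M$ therefore define a distribution on the survivors, and $1-F_i\le v_i/M$.

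**The reduction is exact.** Define

$$\Gamma=\frac1M\sum_{\text{gaps }a<b}\Bigl(u\,(\mu[a]-\mu[b])_++v\,(\mu[b]-\mu[a])_+\Bigr),\qquad\Psi=\Gamma+\min_{\text{survivors }a}\mu[a].$$

Initially $\Psi=\min_\ell\mu[\ell]$. Each answer increases $\Psi$ by exactly its binary regret. We check that removing a survivor $b$ does not increase $\Psi$.

If $b$ has only one neighbor $a$, the deleted term of $\Gamma$ is at least $(\mu[a]-\mu[b])_+$. This covers any increase of the minimum.

Suppose that $b$ has neighbors $a<b<a'$. We have $(\mu[a]-\mu[a'])_+\le(\mu[a]-\mu[b])_++(\mu[b]-\mu[a'])_+$, and likewise with $a$ and $a'$ exchanged. So the merge does not increase $\Gamma$, which suffices if the minimum is unchanged.

If the minimum changes, then $\mu[b]$ is smaller than both $\mu[a]$ and $\mu[a']$. By symmetry, assume that $\mu[a]\ge\mu[a']$. The two old terms of $\Gamma$ sum to

$$\frac{u_1}M(\mu[a]-\mu[a'])+\frac{u_1+v_2}M(\mu[a']-\mu[b]).$$

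The first summand is at least the term of the merged gap. The second is at least $\mu[a']-\mu[b]$, which covers the increase of the minimum.

Finally, for every survivor $a_j$,

$$\mathbb E_{\hat r}\,\mu[\hat r]-\mu[a_j]=\sum_{i<j}F_i\bigl(\mu[a_i]-\mu[a_{i+1}]\bigr)+\sum_{j\le i<L}(1-F_i)\bigl(\mu[a_{i+1}]-\mu[a_i]\bigr)\le\Gamma.$$

Thus $\mathbb E_{\hat r}\,\mu[\hat r]\le\Psi$. Since $\Psi$ is at most $\min_\ell\mu[\ell]$ plus the total binary regret, (14) follows.

### B.2 Lower Bound

Consider an exact finite reduction of load $\Lambda$ at a fixed input. Write $H=K-1=2^D(1+\theta)$, with $D$ an integer and $0\le\theta<1$.

**A weighted tree.** Take an ordered full binary tree whose leaves are the thresholds $1,\dots,H$, each at depth $D$ or $D+1$. Give every node the mass $2^{-\text{depth}}$, and let $\nu_t$ be the mass of leaf $t$. For $b<H$, give the name $b$ to the lowest common ancestor of leaves $b$ and $b+1$, and let $\omega_b$ be its mass. The leaves of depth $D+1$ have total mass $\theta$, so

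$$\sum_t\nu_t=1,\qquad\sum_{b<H}\omega_b=\sum_t\nu_t\operatorname{depth}(t)=D+\theta.$$

List the internal nodes as $b_1,\dots,b_{H-1}$, with descendants before ancestors, and set $b_H=H$.

**A family of distributions.** Use the rising and falling examples of Appendix A. For small $\xi_1,\dots,\xi_H$, and with $\xi_0=0$, let

$$\Pr({\uparrow}t)=\frac1{2H}+\frac{\xi_t-\xi_{t-1}}2,\qquad\Pr({\downarrow}t)=\frac1{2H}-\frac{\xi_t-\xi_{t-1}}2.$$

Then $\mu[b+1]-\mu[1]=\xi_b$. For a question $f$, put $\phi_t=(f({\uparrow}t)-f({\downarrow}t))/2$ and $\phi_{H+1}=0$. Summation by parts gives

$$\mathbb Ef=\kappa_0+\sum_{i=1}^H\kappa_i\,\xi_{b_i},\qquad\kappa_i=\phi_{b_i}-\phi_{b_i+1},$$

where $\kappa_0$ is the mean of $f$ at $\xi=0$. The *index* of $f$ is the least $i\ge0$ with $\kappa_i\ne0$, or $\infty$ if there is none.

Answer every question of finite index $i$ with $\operatorname{sign}\kappa_i$, and every other question with $+1$. This fixes one path of the decision tree, and hence one output distribution. All sums over questions below run along this path. The path is finite, so a single small $\delta>0$ serves for all the sign comparisons that follow.

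**Every index needs unit weight.** First take $\xi_{b_j}=\delta^j$ for all $j$. For small $\delta$, every answer has zero regret. Rank $1$ is the unique optimum, so (14) forces the output to be $1$ with probability one.

Next fix $i\in\{1,\dots,H\}$. Take $\xi_{b_j}=\delta^j$ for $j<i$, $\xi_{b_i}=-\delta^i$, and $\xi_{b_j}=0$ for $j>i$. Rank $1$ now has regret $\delta^i$. On the same path:

- questions of index below $i$ still have zero regret for small $\delta$;
- questions of index above $i$ have mean zero, and so have zero regret;
- each question of index $i$ has regret $|\kappa_i|\delta^i$.

Therefore (14) gives

$$\sum_{f\text{ of index }i}|\kappa_i(f)|\ge1.\tag{16}$$

**Adding up the load.** Let $f$ have index $i$ with $1\le i<H$, and put $b=b_i$. The coefficients of all internal nodes strictly below $b$ vanish. So $\phi$ is constant on the leaves below each child of $b$. Each child has mass $\omega_b/2$, and hence

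$$\sum_t\nu_t|\phi_t|\ge\frac{\omega_b}2\bigl(|\phi_b|+|\phi_{b+1}|\bigr)\ge\frac{\omega_b}2|\kappa_i|.$$

If $f$ has index $H$, then $\phi_1=\dots=\phi_H$, and $\sum_t\nu_t|\phi_t|=|\kappa_H|$.

The load bound for ${\uparrow}t$ and ${\downarrow}t$ gives $\sum_f|\phi_t(f)|\le\Lambda$ for every $t$. Averaging with the weights $\nu_t$ and using (16), we obtain

$$\Lambda\ge\sum_f\sum_t\nu_t|\phi_t(f)|\ge1+\frac12\sum_{b<H}\omega_b=1+\frac{D+\theta}2.$$

For $\theta=0$, this equals $1+\frac12\log_2(K-1)$. In general it is smaller by $\frac12(\log_2(1+\theta)-\theta)$. That difference is largest at $\theta=1/\ln2-1$, where it is less than $0.044$. □
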